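# Training Multi-Layer Over-Parametrized Neural Networks at Square-Root Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Zhang and Zhang train the last layer of a random $L$-layer network in which about $m^{1-\gamma}$ of the $m$ neurons of each layer fire. They prove linear convergence on $n$ samples when $m^{1-\gamma}\ge\widetilde O(n^4L^4\lambda_L^{-4}\lambda_*^{-4})$, where $\lambda_L$ and $\lambda_*$ are the least eigenvalues of the tangent kernel and of the hidden kernels. For the same network, initialization and data, we give an algorithm that converges when
$$m^{1-\gamma}\ge\widetilde O\big(\sqrt n\,\lambda_L^{-3}+\lambda_L^{-4}+\lambda_*^{-1}+L\big),$$
at a cost of $O(nm^{2-2\gamma})$ per iteration. Beyond a doubly logarithmic depth, it needs only $m\ge\widetilde O(\sqrt n)$ and $m^{1-\gamma}\ge\widetilde O(\lambda_*^{-1}+L)$. These two conditions are optimal up to logarithmic factors, for every $\gamma\in(0,1)$, among all algorithms with polynomially bounded weights. We also lower the requirement of the original Gauss–Newton algorithm to $m^{1-\gamma}\ge\widetilde O(n^2\lambda_L^{-4}+\lambda_*^{-1}+L)$.

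## 1 Introduction

The cost of training an over-parametrized network depends on the time per iteration at a given width, and on the width that the convergence proof requires. Song, Zhang and Zhang [SZZ24] study the first quantity for deep networks. They use a shifted activation, so that few neurons fire, and train the last $m\times m$ weight matrix by a Gauss–Newton method in time subquadratic in $m$ per iteration. We refer throughout to the corrected arXiv version of their paper.

Their convergence theorem assumes
$$m^{1-\gamma}\ge\widetilde O(n^4L^4\lambda_L^{-4}\lambda_*^{-4}).\tag{1}$$
For $\gamma=1/2$, this asks for $n^{16}$ trained weights to fit $n$ labels. Counting parameters shows only that $m\ge\sqrt n$ is necessary. They also leave open whether the factor involving $\lambda_*$ is needed. This leads to the following question.

> *What is the smallest width at which the last layer can be trained with cheap iterations and a linear rate?*

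We answer it up to logarithmic factors beyond a doubly logarithmic depth, and we improve (1) at every depth.

### 1.1 Our Results

Fix a constant $\gamma\in(0,1)$ and let $b=\sqrt{2\gamma\log m}$ be the threshold parameter. The inputs $x_i\in\mathbb R^d$ are arbitrary unit vectors, the labels satisfy $|y_i|=O(1)$, and $f_t\in\mathbb R^n$ is the prediction after $t$ iterations. Below, $c$ is a large absolute constant, and $C$ is a large constant depending on $\gamma$ and the bound on the labels.

**Theorem 1.1 (Convergence).** *Let $L\ge2$ and $\lambda_L,\lambda_*>0$, and suppose that*
$$m^{1-\gamma}\ge C\big(\sqrt n\,\lambda_L^{-3}+\lambda_L^{-4}+\lambda_*^{-1}+L\big)\log^cm .$$
*Then, with probability at least $1-m^{-10}$, Algorithm 1 satisfies*
$$\|f_{t+1}-y\|_2\le\frac1m\|f_t-y\|_2\qquad\text{for all }t\ge0.$$
*The matrix $W_L$ keeps norm $m^{O(1)}$, and no pre-activation moves by more than $1/b$ initial standard deviations.*

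Depth lowers the width further. Define
$$\Delta:=\min\Big\{1,\min_{i\ne j}\|x_i-x_j\|_2\Big\},\qquad L_0:=\min\{\ell\ge0:\Delta^{2^{-\ell}}\ge1/b\}.$$
We have $L_0\le\lceil\log_2\log_2(2/\Delta)\rceil$, and $L_0=0$ if $\Delta$ is a constant and $m$ is large.

**Theorem 1.2 (Deep networks).** *The conclusions of Theorem 1.1 also hold if $L\ge L_0+4$,*
$$m\ge C\sqrt n\log^cm\qquad\text{and}\qquad m^{1-\gamma}\ge C(\lambda_*^{-1}+L)\log^cm .$$

**Theorem 1.3 (Runtime).** *On the event of either theorem, each iteration of Algorithm 1 takes $O(nm^{1-\gamma}\min\{n,m^{1-\gamma}\})$ time. The initialization takes $O(m^2nL+nd(m+n))$ time.*

This cost per iteration is at most the best bound $O(n^2m^{1-\gamma})$ of [SZZ24], and it now holds for much narrower networks. Under Theorem 1.1 it is $O(m^{4-4\gamma})$, which is truly subquadratic for $\gamma>1/2$.

We turn to lower bounds. Call a choice of $W_L$ *local* if every neuron that fires on some data point started with a standardized pre-activation above $b-1/b$ on some data point. Our iterates are local. So are those of gradient descent and Gauss–Newton, which never move a neuron that fires on no data point.

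**Theorem 1.4 (Lower bounds).** *Fix a constant $A$ and let $m$ be large.*

1. *If $n>m^2$, the label vectors that some $W_L$ fits exactly form a null set.*
2. *There is an instance with $n=2$, $L+\lambda_L^{-1}=\widetilde O(1)$ and $\lambda_*^{-1}=\widetilde O(m^{1-\gamma})$ on which, with probability at least $1/2$, every $W_L$ of norm at most $m^A$ has $\|f-y\|_\infty\ge1/2$.*
3. *The same conclusion holds for an instance with $n=1$, $\lambda_*^{-1}+\lambda_L^{-1}=\widetilde O(1)$ and $L=\widetilde O(m^{1-\gamma})$.*
4. *Let all pairwise distances equal $\Delta\ge b^5m^{\gamma-1}$, and let $L\le L_0-2$. With high probability, the conclusion of part 1 holds once $n\ge Cm^{2-\gamma}$. For local $W_L$, it holds once $n\ge Cm^{2-2\gamma}$.*

The instances in parts 2 and 3 have $L\ge L_0+4$. So every term in the width conditions of Theorem 1.2 is necessary. In particular, $\lambda_*$ cannot be removed, but it enters additively and with exponent $-1$. Part 4 shows that the depth condition is sharp up to an additive constant, and that $\sqrt n$ in Theorem 1.1 is optimal for local methods.

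Algorithm 1 is new, and it is neither gradient descent nor Gauss–Newton. For the algorithm of [SZZ24] itself, we prove the following.

**Theorem 1.5 (Gauss–Newton).** *Suppose that $m^{1-\gamma}\ge C(n^2\lambda_L^{-4}+\lambda_*^{-1}+L)\log^cm$. With probability at least $1-m^{-10}$, the Gauss–Newton iterates satisfy $\|f_{t+1}-y\|_2\le\frac13\|f_t-y\|_2$ for all $t\ge0$. The Gram systems may be solved exactly, or to relative precision $\sqrt{\lambda_L/n}/\log^cm$ in the sense of Appendix E.*

### 1.2 Related Work

**Over-Parametrized Neural Networks.** For two-layer ReLU networks on arbitrary data, the width for gradient descent went from $n^6/\lambda^4$ [DZPS19] to $n^4/\lambda^4$ [SY19], and to $n^2/\lambda^2$ with a coupled initialization [MOSW22]. The bounds of [BPSW21] for Gauss–Newton and of [YJZ+23] for the shifted ReLU are quartic in $n$. For deep ReLU networks, one layer of linear width suffices under a suitable initialization [Ngu21].

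The closest training result at width $\widetilde O(\sqrt n)$ is that of Bombari, Amani and Mondelli [BAM22]. They analyze gradient descent with smooth activations, i.i.d. data with Lipschitz concentration, and a mirrored initialization with enlarged output weights. We use a different algorithm and need none of these assumptions.

**Memorization.** Vershynin [Ver20] constructs networks with $\widetilde O(n)$ connections that fit binary labels on well-separated data. Rajput et al. [RSPK21] need only $\widetilde O(\Delta^{-1}+\sqrt n)$ threshold neurons. These are constructions, whereas we fit real labels by small moves from a given initialization. Lemma C.2(iv) follows Vershynin's observation that sparse random layers make separated inputs nearly orthogonal.

**Techniques.** High-frequency parts of the activation are a standard way to bound kernel eigenvalues by the separation of the data [OS20, BRS26]. Bubeck et al. [BELM20] use high-degree Hermite polynomials to fit a residual one neuron at a time. Our use of independent blocks is the golfing scheme of Gross [Gro11]. We combine it with cross-fitting [CCD+18] and randomized smoothing [DBW12]. Our filter is the sign of a Chebyshev polynomial of the second kind, a classical object in $L^1$ approximation.

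**Roadmap.** Section 2 describes the model, Section 3 outlines the proofs, and Section 4 lists open problems. The appendix contains the algorithm and all proofs.

## 2 Preliminaries

### 2.1 Notations

We write $x\lesssim y$ if $x\le C'y$ for a constant $C'$ depending only on $\gamma$ and the bound on the labels. We write $x\asymp y$ if also $y\lesssim x$. The symbols $\lessapprox$ and $\widetilde O$ further hide a power of $\log m\asymp b^2$, whose exponent does not depend on $c$. The entrywise product is $\odot$, and $\mathbf 1$ is the all-ones vector. Running times count exact operations on real numbers.

We assume that $m$ is large, $n\le m^2$ and $L\le m$. All our width conditions imply this. Tail bounds are applied with failure probability $O(m^{-40})$, and we use at most $m^{10}$ of them in total. This is what we mean by *with high probability*.

### 2.2 Problem Setup

**Architecture.** For $Z\sim\mathcal N(0,1)$ with density $p$, let
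$$\varphi(x):=x\,\mathbb 1[x>b],\qquad P:=\Pr[Z>b],\qquad G:=\mathbb E\,\varphi(Z)^2,\qquad k:=mP .$$
Thus $k\asymp m^{1-\gamma}/b$ is the expected number of neurons of a layer that fire.

Put $\widetilde W_\ell:=\sqrt{m/2}\,W_\ell$, $h_{i,0}:=x_i$, $u_{i,\ell}:=h_{i,\ell}/\|h_{i,\ell}\|_2$ and $z_{i,\ell}:=\widetilde W_\ell u_{i,\ell-1}$. In these terms the network of [SZZ24] is
$$h_{i,\ell}=\frac{\|h_{i,\ell-1}\|_2}{\sqrt{mG}}\varphi(z_{i,\ell})\quad(\ell<L),\qquad f(W,x_i)=\frac{\|h_{i,L-1}\|_2}{\sqrt{mG}}\sum_{r=1}^ma_r\big((z_{i,L})_r-b\big)_+ .$$

**Initialization.** The entries of the matrices $\widetilde W_\ell$ are independent standard Gaussians, and the $a_r$ are independent uniform signs. Only $W_L$ is trained.

**Kernels.** Let $(K_0)_{ij}:=\langle x_i,x_j\rangle$. For standard Gaussians $U,V$ with correlation $(K_{\ell-1})_{ij}$, let
$$(K_\ell)_{ij}:=\frac{\mathbb E[\varphi(U)\varphi(V)]}{G}\quad(\ell<L),\qquad (K_L)_{ij}:=(K_{L-1})_{ij}\frac{\Pr[U>b,V>b]}{G}.$$
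Set $\lambda_\ell:=\lambda_{\min}(K_\ell)$ and $\lambda_*:=\min_{1\le\ell\le L-2}\lambda_\ell$, with $\lambda_*:=1$ if $L=2$. We also write $\Delta_\ell:=\Delta^{2^{-\ell}}$ and $\mu:=\Delta_{L-1}$.

**Residual.** Let $u_i:=u_{i,L-1}$, let $w_r$ be row $r$ of $\widetilde W_L$, and let $z_{ri}:=\langle w_r,u_i\rangle$. Define
$$F_i:=\frac1{\sqrt k}\sum_ra_r(z_{ri}-b)_+,\qquad \nu_i:=\|h_{i,L-1}\|_2\sqrt{P/G},\qquad e_i:=F_i-y_i/\nu_i .$$
Then $f(W,x_i)-y_i=\nu_ie_i$, and $\nu_i$ is fixed during training.

## 3 Technical Overview

### 3.1 An Explicit Approximate Inverse of the Jacobian

A Gauss–Newton step moves row $r$ along $a_r\sum_ig_i\mathbb 1[z_{ri}>b]\,u_i$, where $g$ solves a Gram system. We keep this rank-$n$ form, solve no system, and move along
$$a_r\sum_ie_i\,\chi(z_{ri})\,v_i .$$
The *filter* $\chi$ takes values in $\{0,\pm1\}$ and oscillates in a narrow window around the threshold. The vector $v_i$ is obtained by applying such a filter to the pre-activations of layer $L-1$.

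The filter correlates with the jump of the activation at $b$. But its mean is negligible under every Gaussian that is wider than the window. So term $i$ corrects the output on $x_i$, and its effect on other inputs is essentially centered. We call that effect the *crosstalk*.

Ignoring powers of $\mu$, we have $|\langle v_i,u_j\rangle|\lessapprox k^{-1/2}$ for $i\neq j$, and the step size is about $k^{-1/2}$. The $n$ crosstalk terms therefore add up to about $\sqrt n/k$. In a deep network, each of the two layers gains a further factor $\sqrt P$, which gives $\sqrt n/m$.

### 3.2 Convergence Analysis

**Initialization.** The proof in [SZZ24] compares each hidden layer with its kernel, entry by entry. We track only distances, which a layer maps from $\theta$ to about $\sqrt{\min\{1,b\theta\}}$. The square root damps earlier multiplicative errors, so they do not accumulate with the depth.

**Activation Changes.** At our width many activations change in a step, and bounding their effect in absolute value loses too much. Every odd power of $\chi$ equals $\chi$, so the low odd moments of the crosstalk almost vanish. We add a small random bias, which makes the ReLU smooth in expectation. A Taylor expansion then lets us treat the crosstalk as symmetric, and its nonlinear effect cancels between the two signs of $a_r$.

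**Independence.** This argument needs the residual to be independent of the neurons being updated. Fresh blocks of neurons are not enough, because their initial outputs are part of the residual. We therefore let two groups of blocks cancel each other's initial outputs. After one pass, the residual is so small that a third group can remove it without changing any activation.

## 4 Discussion and Future Directions

For $L\ge L_0+4$, our results determine the width needed for last-layer training up to logarithmic factors. The powers of the logarithm are large, and we have not optimized them.

**Standard Algorithms.** At small depth, the number of firing neurons that Gauss–Newton needs lies between $\sqrt n$ and $n^2$, up to the other parameters. What is the right exponent?

**Shallow Networks.** We do not know the optimal dependence on $\lambda_L$ in Theorem 1.1. For methods that are not local, we also leave a gap between the conditions $m^{2-2\gamma}\gtrapprox n$ and $m^{2-\gamma}\gtrsim n$.

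# Appendix

**Roadmap.** Appendix A collects probability tools and defines the filter. Appendix B states the algorithm and proves Theorem 1.3. Appendix C studies the frozen layers. Appendix D proves Theorems 1.1 and 1.2, Appendix E proves Theorem 1.5, and Appendix F proves Theorem 1.4.

## A Probability Tools

**Fact A.1 (Concentration; see [Tro12]).**

1. *If $Y_r$ are independent, $|Y_r|\le M$ and $\sum_r\mathbb EY_r^2\le v$, then $|\sum_r(Y_r-\mathbb EY_r)|\lesssim b\sqrt v+b^2M$ with high probability.*
2. *Let $Y_r$ be independent positive semidefinite $n\times n$ matrices with $\|Y_r\|\le M$ and $\sum_r\mathbb EY_r\succeq\lambda I$. Then $\sum_rY_r\succeq\frac\lambda2I$ with probability at least $1-ne^{-\lambda/(8M)}$.*
3. *Let an $m\times n$ matrix have independent centered entries in $[-1,1]$, whose variances sum to at most $v$ in every row and column. Its norm is $O(b\sqrt v+b^2)$ with high probability.*

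All initial pre-activations are $O(b)$ with high probability. When we apply Fact A.1 to a sum over neurons, we first set to zero the terms of neurons that violate this bound. By Cauchy–Schwarz, this changes the mean by at most $m^{-10}$, which is negligible in each application.

The Mills ratio bounds give
$$p(b)\asymp bP\asymp m^{-\gamma},\qquad \mathbb E\varphi(Z)^j\asymp b^jP\ \ (1\le j\le6),\qquad \Pr[|Z-b|\le t]\lesssim btP\ \ (t\le2/b).$$
By Fourier inversion, we also have $\|p^{(j)}\|_\infty\le\mathbb E|Z|^j\le\sqrt{j!}$ for every $j$.

**Lemma A.2 (Two inputs).** *Let $U,V$ be the pre-activations of a Gaussian neuron on two unit vectors at distance $\theta$. Then*
$$\Pr[U>b\ge V]\asymp P\min\{1,b\theta\},\qquad \mathbb E(\varphi(U)-\varphi(V))^2\asymp b^2P\min\{1,b\theta\},$$
*and $\Pr[U>b,V>b]\lesssim bPe^{-b^2\theta^2/8}$.*

*Proof.* Let $\alpha\asymp\theta$ be the angle between the vectors. The derivative of $\Pr[U>b,V>b]$ in the correlation is the joint density at $(b,b)$ [Pla54]. Integrating gives
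$$\Pr[U>b\ge V]=\frac{e^{-b^2/2}}{2\pi}\int_0^\alpha e^{-b^2\tan^2(t/2)/2}\,dt\asymp bP\min\{\alpha,1/b\}.$$
This proves the first claim and the lower bound in the second.

For the upper bound, write $\varphi(x)=(x-b)_++b\,\mathbb 1[x>b]$. Join $U$ to $V$ by the path $U_t=Z\cos t+Z'\sin t$, with $Z,Z'$ independent. Its derivative is a standard Gaussian independent of $U_t$. Hence $\|(U-b)_+-(V-b)_+\|_{L^2}\le\alpha\sqrt P$, which suffices.

Finally, $U+V$ has variance $4-\theta^2$, so $\Pr[U+V>2b]\le e^{-b^2/2-b^2\theta^2/8}$. ∎

From now on, let $q:=2\lceil20\log m\rceil$.

**Lemma A.3 (Nearly orthogonal inputs).** *Let $Z_1,\dots,Z_n$ be jointly Gaussian and standard, with correlations at most $b^{-4}$, and let $I_i:=\mathbb 1[Z_i>b-1/b]$. There is $\kappa\lesssim bP$ such that any $s\le q$ distinct indicators all equal $1$ with probability at most $\kappa^s$. For $\omega_i\in[0,1]$,*
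$$\Big\|\sum_i\omega_iI_i\Big\|_{L^q}\le\kappa\sum_i\omega_i+q .$$

*Proof.* The sum of $s$ of the $Z_i$ has variance at most $s(1+qb^{-4})$. So it exceeds $s(b-1/b)$ with probability at most $\exp(-s(b^2/2-O(1)))$.

Now expand the $q$-th power and sum over its indices one at a time. A new index contributes at most $\kappa\sum_i\omega_i$, and a repeated index contributes at most $q$. ∎

We next define the filter. Let $N$ be the least integer with $N\ge b^5$ and $N\equiv2\pmod4$. Define $\chi(\cos\alpha):=\operatorname{sign}\sin(N\alpha)$ for $\alpha\in(0,\pi)$, and $\chi:=0$ outside $(-1,1)$. Put $\chi_\eta(x):=\chi((x-b)/\eta)$. Note that
$$n^q2^{-N}\le e^{-\Omega(b^5)}.\tag{2}$$

**Lemma A.4 (The filter).** *Let $0<\eta\le b^{-7}$.*

1. *$|\mathbb E\chi_\eta(Y)|\le2^{-N}$ for every Gaussian $Y$ with standard deviation at least $2\eta$ and any mean.*
2. *$\mathbb E[\chi_\eta(Z)\mathbb 1[Z>b]]\asymp\eta Pb^{-4}$ and $\mathbb E[\chi_\eta(Z)\varphi(Z)]\asymp\eta Pb^{-3}$.*
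3. *In the setting of Lemma A.2 with $\theta\ge3\eta$, we have $|\mathbb E[\chi_\eta(U)h(V)]|\le m^{-40}$ for $h\in\{\chi_\eta,\varphi,\mathbb 1[\cdot>b]\}$.*

*Proof.* (1) The Fourier series of $\operatorname{sign}\sin(N\alpha)$ has no frequency below $N$. If $h$ is a polynomial of degree at most $N-2$, then $h(\cos\alpha)\sin\alpha$ is a combination of $\sin(j\alpha)$ with $j<N$. Hence $\int\chi h=0$.

Let $s$ be the standard deviation of $Y$, and expand the density of $Y$ around $b$ to degree $N-2$. Only the remainder contributes, and it gives at most $2(\eta/s)^N/\sqrt{(N-1)!}\le2^{-N}$.

(2) Since $N/2$ is odd,
$$\int_0^1\chi=\sum_{j=0}^{N/2-1}(-1)^j\Big(\cos\frac{j\pi}N-\cos\frac{(j+1)\pi}N\Big)=\tan\frac\pi{2N}\asymp b^{-5}.$$
On $[b,b+\eta]$, both $p(x)$ and $xp(x)$ are constant up to a factor $1+O(b^{-6})$. The claims follow.

(3) Let $\rho$ be the correlation. Given $V$, the variable $U$ has standard deviation $\sqrt{1-\rho^2}$. If this is at least $2\eta$, apply (1). Otherwise $\theta\ge3\eta$ forces $\rho<0$, so $U+V$ has variance at most $8\eta^2$. The product vanishes unless $U+V>b$, and Cauchy–Schwarz finishes the proof. ∎

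## B The Algorithm and its Runtime

Set $\eta_1:=\mu^2b^{-7}$, $\eta_2:=\mu b^{-10}$ and $B:=\lceil50\log m\rceil$. Fix disjoint *blocks* $\mathcal R_{g,t}\subseteq[m]$, for $g\in\{1,2,3\}$ and $t\in[B]$, each of size $m':=\lfloor m/(3B)\rfloor$. The blocks with first index $g$ form *group* $g$. Define
$$v_i:=\frac{\chi_{\eta_1}(z_{i,L-1})}{\langle\chi_{\eta_1}(z_{i,L-1}),u_i\rangle},\qquad \Gamma_{ij}:=\langle v_i,u_j\rangle,\qquad \beta:=m'\,\mathbb E\big[\chi_{\eta_2}(Z)\mathbb 1[Z>b]\big].$$
Then $\Gamma_{ii}=1$, and $\beta\asymp k\eta_2b^{-6}$ by Lemma A.4(2).

The procedure $\mathrm{Step}(\mathcal R,e,\epsilon)$ sets $\tau:=\epsilon\eta_2b^{-10}$. For each $r\in\mathcal R$, it draws a fresh $\xi_r\sim\mathcal N(0,1)$ and performs
$$w_r\leftarrow w_r-a_r\Big(\frac{\sqrt k}\beta\sum_{i=1}^ne_i\,\chi_{\eta_2}(z_{ri}(0))\,v_i+\frac{\tau\xi_r}{\sqrt k}\mathbf 1\Big),\tag{3}$$
where $z_{ri}(0)$ is the initial pre-activation.

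**Algorithm 1 (Training the last layer).**

1. *Initialization.* Sample the network, and compute the $u_i$, $v_i$, $z_{ri}(0)$ and the residual $e$.
2. *First iteration* (skipped if $\|e\|_\infty\le m^{-50}$).
   - Let $e^{(2)}$ be the contribution of group 1 to $F$, and let $e^{(1)}:=e-e^{(2)}$.
   - For $t=1,\dots,B$ and $g=1,2$, run $\mathrm{Step}(\mathcal R_{g,t},e^{(g)},4^{1-t}b^3)$ and add the resulting change of $F$ to $e^{(g)}$.
   - Set $e\leftarrow e^{(1)}+e^{(2)}$.
3. *Each later iteration.* For $t=1,\dots,B$, run $\mathrm{Step}(\mathcal R_{3,t},e,0)$ and add the resulting change of $F$ to $e$.

*Proof of Theorem 1.3.* Computing $\Delta$ takes $O(n^2d)$ time, and sampling and the forward pass take $O(nmd+m^2nL)$ time.

Call $(r,i)$ a *candidate* if $z_{ri}(0)>b-1/b$. By Lemma C.2(i), there are $O(nk)$ candidates, and each $u_i$ and $v_i$ has $O(k)$ nonzero entries. The filter in (3) vanishes outside the candidates. Since pre-activations move by at most $1/b$, only candidates ever fire.

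We store the multiple of $\mathbf 1$ in (3) as one scalar per row. We omit it for rows without a candidate, which changes no output. An iteration visits each row at most once. Each candidate costs $O(k)$ time in (3) and $O(k)$ time to recompute $z_{ri}$, for a total of $O(nk^2)$.

If $n\le k$, we instead compute $\Gamma$ at initialization and store the coefficients of the $v_i$ in each row. Each candidate pre-activation is then updated in $O(n)$ time, for a total of $O(n^2k)$. ∎

## C Properties of the Frozen Layers

### C.1 Norms and Distances

**Lemma C.1.** *Let $\theta_0\ge\Delta$, and suppose that $\theta_\ell^2\asymp\min\{1,b\theta_{\ell-1}\}$ whenever $\theta_{\ell-1}\ge\Delta/b$. Then $\Delta_\ell\lesssim\theta_\ell\lesssim b\,\theta_0^{2^{-\ell}}$ for all $\ell$, and $\theta_\ell\gtrsim1$ for $\ell>L_0$.*

*Proof.* Let $c_0^2\le1\le C_0$ be the constants in the hypothesis. We may assume $c_0^2b\ge1$. If $\theta_{\ell-1}\ge1/b$, then $\theta_\ell\ge c_0$. If $\Delta/b\le\theta_{\ell-1}<1/b$, then $\theta_\ell\ge\sqrt{\theta_{\ell-1}}$. By induction, $\theta_\ell\ge\min\{c_0,\Delta_\ell\}\ge\Delta/b$.

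For $\ell>L_0$, this gives $\theta_{\ell-1}\ge1/b$ and so $\theta_\ell\ge c_0$. The bound $\theta_\ell\le C_0b\,\theta_0^{2^{-\ell}}$ follows by induction from $\theta_\ell^2\le C_0b\theta_{\ell-1}$. ∎

**Lemma C.2 (Hidden layers).** *The following hold with high probability at initialization.*

- *(i) For $\ell\le L$, all entries of $z_{i,\ell}$ are $O(b)$, between $k/2$ and $2k$ of them exceed $b$, and $O(k)$ of them exceed $b-2/b$. Hence, for $1\le\ell<L$, the nonzero entries of $u_{i,\ell}$ are $\asymp k^{-1/2}$.*
- *(ii) If $k\ge b^4L$, then $\|h_{i,L-1}\|_2\in[0.9,1.1]$.*
- *(iii) If $k\ge b^3/\Delta$, then $\Delta_\ell\lesssim\|u_{i,\ell}-u_{j,\ell}\|_2\lesssim b\|x_i-x_j\|_2^{2^{-\ell}}$ for $i\ne j$ and $\ell<L$.*
- *(iv) If $k\ge b^3/\Delta$, then $\langle u_{i,\ell},u_{j,\ell}\rangle\le b^{-4}$ for $i\ne j$ and $L_0+2\le\ell<L$.*

*Proof.* Given the earlier layers, $z_{i,\ell}$ is a standard Gaussian vector. So (i) follows from Fact A.1(1).

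(ii) The squared norm $\|h_{i,L-1}\|_2^2$ is distributed as a product of $L-1$ independent copies $X_\ell$ of
$$X:=\frac1{mG}\sum_{r=1}^m\varphi(Z_r)^2 .$$
We have $\mathbb EX=1$. The truncated summands are $O(1/k)$, and their second moments sum to $O(1/k)$. Fact A.1(1) gives $|X_\ell-1|\lesssim b/\sqrt k$ and $|\sum_\ell(X_\ell-1)|\lesssim b\sqrt{L/k}$. Therefore $|\sum_\ell\log X_\ell|\lesssim b\sqrt{L/k}+b^2L/k=o(1)$.

(iii) Let $\theta_\ell:=\|u_{i,\ell}-u_{j,\ell}\|_2$. Condition on earlier layers with $\theta_{\ell-1}\ge\Delta/b$, and put $M:=k\min\{1,b\theta_{\ell-1}\}\ge b^3$.

By Lemma A.2 and Fact A.1(1), $\Theta(M)$ neurons fire on $x_i$ but not on $x_j$. By (i), each contributes $\Omega(1/k)$ to $\theta_\ell^2$.

The same tools give $\|\varphi(z_{i,\ell})-\varphi(z_{j,\ell})\|_2^2\lesssim b^2M$, while $\|\varphi(z_{i,\ell})\|_2^2\asymp b^2k$. The inequality
$$\Big\|\frac x{\|x\|_2}-\frac{x'}{\|x'\|_2}\Big\|_2\le\frac{2\|x-x'\|_2}{\|x\|_2}\tag{4}$$
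then gives $\theta_\ell^2\lesssim M/k$. So Lemma C.1 applies.

(iv) Lemma C.1 gives $\theta_{\ell-1}\gtrsim1$. By Lemma A.2 and Fact A.1(1), at most $km^{-\Omega(1)}+O(b^2)$ neurons fire on both inputs. Each contributes $O(1/k)$ to the inner product. ∎

### C.2 Eigenvalues of the Kernels

**Lemma C.3.** *Let $Z_1,\dots,Z_n$ be the pre-activations of a Gaussian neuron on unit vectors with pairwise distances at least $\theta\in[m^{-3},1]$. For $h\in\{\varphi,\mathbb 1[\cdot>b]\}$, the matrix $(\mathbb E[h(Z_i)h(Z_j)])_{ij}$ has least eigenvalue $\gtrapprox P\theta$.*

*Proof.* Let $\eta:=\theta b^{-7}$ and let $x\in\mathbb R^n$ be a unit vector. Put $Y:=\sum_ix_ih(Z_i)$ and $Y':=\sum_ix_i\chi_\eta(Z_i)$. Lemma A.4 gives $\mathbb E[YY']\gtrapprox P\theta$ and $\mathbb EY'^2\lessapprox P\theta$, since the off-diagonal terms total at most $nm^{-40}$. By Cauchy–Schwarz, $\mathbb EY^2\gtrapprox P\theta$. ∎

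**Lemma C.4.** *We have $\lambda_L\lesssim\mu$ and $\lambda_1\lesssim b\Delta$. If $\Delta\ge m^{-2}$, then $\lambda_\ell\gtrapprox\Delta_{\ell-1}$ for $1\le\ell\le L$.*

*Proof.* For $\ell<L$, the matrix $K_\ell$ is the Gram matrix of $n$ unit vectors. By Lemma A.2, the distances $\theta_\ell$ of a fixed pair satisfy the hypothesis of Lemma C.1.

If $\Delta=1$, the upper bounds follow from the diagonal entries. Otherwise take a closest pair $i,j$. Then $\lambda_1\le1-(K_1)_{ij}=\theta_1^2/2\lesssim b\Delta$, and
$$\lambda_L\le(K_L)_{ii}-(K_L)_{ij}\lesssim\frac PG\big(\theta_{L-1}^2+b\theta_{L-1}\big)\lesssim\frac{\theta_{L-1}}b\lesssim\mu .$$

The lower bounds follow from Lemmas C.1 and C.3. For $\ell=L$ we also use a consequence of the Schur product theorem. If $M$ is symmetric and $H\succeq0$ has unit diagonal, then
$$\lambda_{\min}(M)I\preceq M\odot H\preceq\lambda_{\max}(M)I.\tag{5}$$
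∎

Consequently $\Delta^{-1}\lesssim b\lambda_*^{-1}$ if $L\ge3$, and $\Delta^{-1}=\mu^{-2}\lesssim\lambda_L^{-2}$ if $L=2$. Also $\lambda_L\le1$, and $\mu\ge1/b$ if $L>L_0$. So the hypotheses of each of Theorems 1.1, 1.2 and 1.5 imply
$$k\ge b^4(L+\Delta^{-1})\qquad\text{and}\qquad k\ge\mu^{-4}.\tag{6}$$

### C.3 The Dual Vectors

For a standard Gaussian vector $w$ independent of the frozen layers, define the *crosstalk level*
$$\Lambda:=1+\max_j\Big\|\sum_{i\ne j}\Gamma_{ij}^2\,\big|\chi_{\eta_2}(\langle w,u_i\rangle)\big|\Big\|_{L^q},$$
where the norm is taken over $w$.

**Lemma C.5.** *Assume (6). With high probability over the frozen layers:*

1. *$\|v_i\|_2\lesssim b^8/\mu$, and $|\Gamma_{ij}|\le1/(2q)$ for $i\ne j$.*
2. *Each $u_i$ has distance at least $2\eta_2$ from the span of any $q$ or fewer of the other $u_j$.*
3. *$\Lambda\lessapprox1+n/(k\mu^2)$.*
4. *If $L\ge L_0+4$, then $\Lambda\lessapprox1+nk/m^2$.*

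*Proof.* (1) Write $z_i':=z_{i,L-1}$ and $M_{ij}:=\langle\chi_{\eta_1}(z_i'),\varphi(z_j')\rangle$. Given the first $L-2$ layers, $M_{ij}$ is a sum of $m$ independent terms, each $O(b)$ after truncation. Let $\pi_{ij}\lesssim b\eta_1P$ be the probability that a term is nonzero. Fact A.1(1) gives
$$|M_{ij}-\mathbb EM_{ij}|\lesssim b^2\sqrt{m\pi_{ij}}+b^3 .$$
By (6), $k\mu^2\ge\sqrt k$, which exceeds every fixed power of $b$. So Lemma A.4(2) gives $M_{ii}\asymp k\eta_1b^{-3}$. Likewise $\|\chi_{\eta_1}(z_i')\|_2^2\lesssim kb\eta_1$. Since $\|\varphi(z_j')\|_2\asymp b\sqrt k$ for all $j$, we get $\|v_i\|_2\lesssim b^{9/2}\eta_1^{-1/2}=b^8/\mu$.

By Lemma C.2(iii), the inputs of layer $L-1$ have distances $\gtrsim\mu^2$, and hence at least $3\eta_1$. So Lemma A.4(3) gives $|\mathbb EM_{ij}|\le1$ for $i\ne j$. Therefore
$$|\Gamma_{ij}|\lesssim\frac{|M_{ij}|}{M_{ii}}\lessapprox\frac{\sqrt{m\pi_{ij}}+1}{k\mu^2}\lessapprox\frac1{\sqrt{k\mu^2}}.\tag{7}$$
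This proves (1). It also proves (3), since $|\chi_{\eta_2}|\le1$.

(2) Take at most $q+1$ indices, and let $U$ and $V$ have the corresponding $u_i$ and $v_i$ as columns. By (1), $\|V^\top U-I\|\le1/2$ and $\|V\|\lesssim b^9/\mu$. So $\sigma_{\min}(U)\gtrsim\mu b^{-9}$, which exceeds $2\eta_2$.

(4) Now $\mu\ge1/b$. By Lemma C.2(iv), Lemma A.3 applies to the neurons of both layer $L-1$ and layer $L$.

In layer $L-1$, it gives $\pi_{ij}\lessapprox P^2$, so (7) yields $\Gamma_{ij}^2\lessapprox1/m+1/k^2$. With Markov's inequality, it also shows that each neuron of this layer exceeds $b-1/b$ on $\widetilde O(nP+1)$ inputs. Since $u_j$ has $O(k)$ nonzero entries, only $\widetilde O(k(nP+1))$ indices $i$ have $\Gamma_{ij}\ne0$. Thus
$$\sum_{i\ne j}\Gamma_{ij}^2\lessapprox\frac nm+\frac{nP+1}k\lesssim\frac nm+1 .$$
Lemma A.3 in layer $L$, with $\omega_i=\Gamma_{ij}^2$, now gives $\Lambda\lessapprox1+Pn/m=1+nk/m^2$. ∎

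## D Convergence Analysis

Assume the hypotheses of Theorem 1.1 or 1.2, and fix frozen layers that satisfy Lemmas C.2 and C.5. If $c$ is large enough, then
$$k\ge b^{77}\Lambda\mu^{-4}.\tag{8}$$
For Theorem 1.1, this follows from Lemma C.5(3) and $\mu\gtrsim\lambda_L$, since it requires only $k\gtrapprox\mu^{-4}$ and $k^2\gtrapprox n\mu^{-6}$. For Theorem 1.2, it follows from Lemma C.5(4) and $\mu\ge1/b$.

### D.1 One Block

For a block $\mathcal R$, define the matrix $A_{\mathcal R}$ by
$$(A_{\mathcal R})_{ji}:=\frac{\Gamma_{ij}}\beta\sum_{r\in\mathcal R}\mathbb 1[z_{rj}(0)>b]\,\chi_{\eta_2}(z_{ri}(0)).$$
While the block keeps its initial activation pattern, $\mathrm{Step}(\mathcal R,e,0)$ changes $F$ by exactly $-A_{\mathcal R}e$.

**Lemma D.1.** *Fix $0<\epsilon\le b^3$ and a vector $e$ with $\|e\|_\infty\le\epsilon$. With high probability over the initial weights and signs of a block $\mathcal R$ and over the $\xi_r$:*

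1. *Started from the initial weights, $\mathrm{Step}(\mathcal R,e,\epsilon)$ moves every pre-activation by at most $1/b$, and changes $F$ by a vector $F'$ with $\|e+F'\|_\infty\le\epsilon/4$.*
2. *$\|e-A_{\mathcal R}e\|_\infty\le\epsilon/4$.*

*Proof.* Fix $j$ and consider one neuron. We drop the index $r$, write $z_i$ for its initial pre-activations, and put $\chi_i:=\chi_{\eta_2}(z_i)$. By (3), $z_j$ changes by $-a(D+X+s\xi)$, where
$$D:=\frac{\sqrt k}\beta e_j\chi_j,\qquad X:=\frac{\sqrt k}\beta\sum_{i\ne j}e_i\Gamma_{ij}\chi_i,\qquad s:=\frac{\tau\langle\mathbf 1,u_j\rangle}{\sqrt k}.$$
Lemma C.2(i) gives $s\asymp\tau$. The neuron contributes $Y/\sqrt k$ to $F_j'$, where
$$Y:=a\big[(z_j-a(D+X+s\xi)-b)_+-(z_j-b)_+\big].$$
These contributions are i.i.d. over the block.

Let $\delta:=\epsilon\sqrt{k\Lambda}/\beta$. It bounds $|D|$ and every coefficient of $X$. By (8), $\Lambda/k\le b^{-37}\eta_2^4$, so $\delta\lesssim\epsilon\eta_2b^{-25/2}$. Hence
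$$\delta\le\tau/b^2\qquad\text{and}\qquad\beta\ge\sqrt k.\tag{9}$$

**Step 1: moments of the crosstalk.** Consider a monomial of degree at most $q$ in the $\chi_i$ with $i\ne j$, in which some $\chi_i$ has an odd exponent. That power equals $\chi_i$. Condition on $z_j$ and on the other pre-activations that occur in the monomial. By Lemma C.5(2), $z_i$ is then Gaussian with standard deviation at least $2\eta_2$. By Lemma A.4(1), the conditional mean of the monomial is at most $2^{-N}$ in absolute value.

Every monomial of odd degree is of this kind. So
$$\big|\mathbb E[X^l\mid z_j]\big|\le(n\delta)^l2^{-N}\qquad\text{for odd }l<q.\tag{10}$$

In $X^q$, the monomials with only even exponents are those that survive if each $\chi_i$ is multiplied by an independent random sign. By Khintchine's inequality and the definition of $\Lambda$, they contribute at most $q^{q/2}\delta^q$ to $\mathbb EX^q$. The others contribute at most $(n\delta)^q2^{-N}$. With (2) and (9), we get
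$$\|X\|_{L^q}\le2\sqrt q\,\delta\lesssim\tau/b,\qquad\text{and hence}\qquad\Pr[|X|>\tau]\le m^{-40}.\tag{11}$$

**Step 2: reversing the sign of the crosstalk.** Let $\psi(x):=\mathbb E_\xi(x+s\xi-b)_+$. Its second derivative is a Gaussian density, so $\|\psi^{(l)}\|_\infty\le s^{1-l}\sqrt{l!}$ for $l\ge1$. Averaging over $a$ and $\xi$ gives
$$\mathbb EY=\tfrac12\mathbb E\big[\psi(z_j-D-X)-\psi(z_j+D+X)\big].$$
Expand $\psi(z_j-D\pm X)$ to degree $q-1$ around $z_j-D$, which is a function of $z_j$. In the difference of the two expansions, the even terms cancel. By (10) and (2), the odd terms have total mean at most $2qs\,n^q2^{-N}\le sm^{-40}$ in absolute value. By (11), the remainders have mean at most $2s(\|X\|_{L^q}/s)^q\le sm^{-40}$. Therefore
$$\begin{aligned}\mathbb EY&=\tfrac12\mathbb E\big[\psi(z_j+X-D)-\psi(z_j+X+D)\big]+O(\tau m^{-40})\\&=-\mathbb E\Big[\frac D2\int_{-1}^1\psi'(z_j+X+tD)\,dt\Big]+O(\tau m^{-40}).\end{aligned}$$

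**Step 3: the mean.** We have $0\le\psi'\le1$. Moreover, $\psi'(z_j+X+tD)$ is within $m^{-40}$ of $\mathbb 1[z_j>b]$ unless $|X|>\tau$ or $|z_j-b|=O(b\tau)$. These exceptions have probability $O(b^2\tau P+m^{-40})$.

By the definition of $\beta$, we have $\frac{m'}{\sqrt k}\mathbb E[D\,\mathbb 1[z_j>b]]=e_j$. Also $|D|\le\epsilon\sqrt k/\beta$ and $m'/\beta\asymp b^4/(\eta_2P)$. Hence
$$|\mathbb EF_j'+e_j|\lesssim\frac{\epsilon b^4}{\eta_2P}\big(b^2\tau P+m^{-40}\big)+\tau m^{-39}\lesssim\frac\epsilon b,$$
where the last step uses $\tau/\eta_2=\epsilon b^{-10}\le b^{-7}$.

**Step 4: concentration.** By (11), outside an event of probability $O(m^{-40})$, we have $|D+X+s\xi|=O(b\tau)$, which is below $1/b$. In that case $|Y|\lesssim b\tau$, and $Y=0$ unless $z_j>b-1/b$.

Set $Y$ to zero on the exceptional event. Since $\|Y\|_{L^2}\lesssim\tau$, this changes its mean by $O(\tau m^{-20})$. The truncated variable has second moment $O(b^2\tau^2P)$. Fact A.1(1) gives $|F_j'-\mathbb EF_j'|\lesssim b^2\tau\le\epsilon/b$. A union bound over $j$ and the neurons proves part 1.

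For part 2, replace $Y$ by $-\mathbb 1[z_j>b](D+X)$. The scaled sum over the block is then $-(A_{\mathcal R}e)_j$. By (10) with $l=1$, its mean is $-e_j+O(\epsilon/m)$. Step 4 applies unchanged. ∎

### D.2 Putting It All Together

*Proof of Theorems 1.1 and 1.2.* By Lemma C.2(ii), $\nu_i\asymp1/b$ and $\max_i\nu_i/\min_i\nu_i\le11/9$. So it suffices to show that each iteration shrinks $\|e\|_2$ by a factor $m^{-2}$.

**The first iteration.** By Fact A.1(1), any fixed set of neurons contributes $O(b^2)$ to each $F_i$ at initialization, with high probability. Also $|y_i|/\nu_i\lesssim b$. So $e$, $e^{(1)}$ and $e^{(2)}$ all start with $\ell_\infty$ norm at most $b^3$.

The initial vector $e^{(1)}$ does not involve group 1, and the initial vector $e^{(2)}$ does not involve group 2. When $\mathcal R_{g,t}$ is used, $e^{(g)}$ depends only on its initial value and on the earlier blocks of group $g$ with their noise. It is therefore independent of $\mathcal R_{g,t}$. By Lemma D.1(1) and induction, $\|e^{(g)}\|_\infty\le4^{-t}b^3$ after this block.

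The iteration thus ends with $\|e\|_2\le2\sqrt n\,b^34^{-B}\le m^{-60}$. It is run only if it starts with $\|e\|_2>m^{-50}$, so it contracts as required. Whether it is run or skipped, the later iterations start with $\|e\|_\infty\le m^{-50}$.

**The later iterations.** Let $\Pi_t:=(I-A_{\mathcal R_{3,t}})\cdots(I-A_{\mathcal R_{3,1}})$, with $\Pi_0:=I$. The factors are independent. Applying Lemma D.1(2) to each column of $\Pi_{t-1}$ shows that, with high probability, all entries of $\Pi_t$ are at most $4^{-t}$ in absolute value. So the $\ell_2$ and $\ell_\infty$ operator norms of $\Pi_t$ are at most $n4^{-t}$. These bounds apply to every vector, including one that depends on group 3.

With high probability, we also have $|z_{ri}(0)-b|>m^{-40}$ for all $r,i$.

Suppose that an iteration starts with residual $e$. While group 3 keeps its activation pattern, the residual after $t$ blocks is $\Pi_te$, of $\ell_\infty$ norm at most $n\|e\|_\infty$. Each row is updated once. By (3), (9) and $|\Gamma_{ij}|\le1$, its pre-activations move by at most $n^2\|e\|_\infty$. The whole iteration shrinks both norms of $e$ by a factor $n4^{-B}\le m^{-60}$.

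By induction over the steps, the total movement of a pre-activation in group 3 is at most $2n^2m^{-50}<m^{-40}$. So the pattern never changes, and every iteration contracts as claimed.

**The weights.** Rows in groups 1 and 2 are updated only once, so Lemma D.1(1) bounds the movement of their pre-activations by $1/b$. Finally, (3), Lemma C.5(1) and the geometric decay of the residuals give $\|W_L\|\le m^{O(1)}$. ∎

## E The Gauss–Newton Method

Let $J$ be the Jacobian of $F$ with respect to $\widetilde W_L$. Put $Q:=JJ^\top$, $g^\star:=Q^{-1}e$ and $\|x\|_Q:=\|J^\top x\|_2$. A step of *relative precision* $\epsilon_0$ subtracts $J^\top g$ from $\widetilde W_L$, where $\|g-g^\star\|_Q\le\epsilon_0\|g^\star\|_Q$. Rescaling the outputs by the $\nu_i$ does not change this set of steps. The sketched solver of [SZZ24] has this guarantee when run at precision $\epsilon_0$, because it inverts a matrix between $(1-\epsilon_0/10)^2Q$ and $(1+\epsilon_0/10)^2Q$.

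*Proof of Theorem 1.5.* By Lemma C.4, the quantity $\zeta:=n^2/(k\mu^4)$ is below any prescribed power of $1/b$ once $c$ is large. Let $H_{ij}:=\langle u_i,u_j\rangle$ and $S_{ri}:=\mathbb 1[z_{ri}>b]$, so that $Q=k^{-1}(S^\top S)\odot H$.

**Step 1: initialization.** By Lemma C.2(iii), the inputs of layers $L-1$ and $L$ have distances $\gtrsim\mu^2$ and $\gtrsim\mu$, respectively. Apply Lemma C.3 and Fact A.1(2) to each of these layers. The truncated summands have norm $O(nb^2)$, and $k\mu^2\ge n/\zeta$. We obtain $H\succeq\sigma^2I$ and $k^{-1}S^\top S\succeq\lambda I$, for deterministic $\sigma,\lambda\le1$ of the form $\mu/b^{O(1)}$. By (5), the initial Jacobian $J_0$ satisfies $J_0J_0^\top\succeq\lambda I$.

We also have $\|J_0\|_F\le\sqrt{2n}$ and $\epsilon_0\le\sqrt{\lambda/n}/30$. As in Appendix D.2, the initial residual has $\|e\|_2\le b^3\sqrt n$.

**Step 2: stability of the Jacobian.** Let $R:=2b^3\sqrt{n/\lambda}$ and $\bar\delta:=2b^3n/(\lambda\sqrt k)\le1/b$. Let $\mathcal B$ be the convex set of matrices whose row displacements $\delta_r:=\|w_r-w_r(0)\|_2$ satisfy $\sum_r\delta_r^2\le R^2$ and $\max_r\delta_r\le\bar\delta$. We claim that
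$$\|J-J_0\|\le\sqrt\lambda/50\qquad\text{throughout }\mathcal B.\tag{12}$$

Consider the $O(\log m)$ levels $\delta=\bar\delta,\bar\delta/2,\dots$, ending at the first one that is at most $R/\sqrt m$. For each level, let $T^\delta_{ri}:=\mathbb 1[|z_{ri}(0)-b|\le\delta]$.

Since $H\succeq\sigma^2I$, we may write $z_{ri}(0)=z'_{ri}+\sigma\xi_{ri}$, where the $\xi_{ri}$ are independent standard Gaussians, and $z'$ is independent of them and has independent rows. Let $\bar T^\delta:=\mathbb E[T^\delta\mid z']$. Its entries are at most $\min\{1,\delta/\sigma\}$. By Fact A.1(1), its column sums are $O(kb\delta+b^2)$. Fact A.1(3), applied given $z'$, yields $\|T^\delta-\bar T^\delta\|^2\lessapprox k\bar\delta+n$.

Now take any point of $\mathcal B$, and let $E$ be the change of $S$. Assign row $r$ to the smallest level $\delta\ge\delta_r$. At most $4R^2/\delta^2$ rows have level $\delta$, and on them $|E|\le T^\delta$ entrywise. The restriction of $\bar T^\delta$ to these rows has squared Frobenius norm at most $4nR^2/\sigma^2$. Summing over the levels gives
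$$\|E\|^2\lessapprox nR^2/\sigma^2+k\bar\delta+n .$$
By (5),
$$\|J-J_0\|^2=\frac{\|(E^\top E)\odot H\|}k\le\frac{\|E\|^2}k\lessapprox\lambda(\zeta+\sqrt\zeta).$$
This proves (12).

**Step 3: induction.** Suppose that the first $t$ steps stay in $\mathcal B$ and each shrinks $\|e\|_2$ by a factor $1/4$. By (12), the current Jacobian has $\sigma_{\min}(J)\ge0.98\sqrt\lambda$ and $\|J\|\le1.5\sqrt n$. Hence
$$\|J^\top g\|_2\le1.1\|e\|_2/\sqrt\lambda,\qquad\|g\|_2\le1.2\|e\|_2/\lambda .$$
A row moves by at most $\|g\|_1/\sqrt k\le\sqrt{n/k}\,\|g\|_2$. Summing the geometric series over all steps shows that the next iterate lies in $\mathcal B$.

Let $\bar J$ be the average Jacobian along this step. The new residual is
$$e-\bar JJ^\top g=Q(g^\star-g)+(J-\bar J)J^\top g .$$
The first term has norm at most $\|J\|\,\epsilon_0\|g^\star\|_Q\le0.06\|e\|_2$. By (12) and convexity, the second has norm at most $0.05\|e\|_2$. This closes the induction. Since $\frac{11}9\cdot\frac14<\frac13$, the theorem follows. ∎

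## F Lower Bounds

*Proof of Theorem 1.4.*

**Part 1.** The map from $W_L$ to the $n$ outputs is Lipschitz. A Lipschitz image of a space of dimension less than $n$ is a null set in $\mathbb R^n$.

**Part 2.** Take two points at distance $\Delta=c_1/(bk)$, for a small constant $c_1$, with labels $1$ and $-1$. Let $L=\lceil\log^2m\rceil$. Lemma C.4 gives $\lambda_L\gtrapprox1$ and $\lambda_*\gtrapprox1/k$.

Let $\theta_\ell:=\|u_{1,\ell}-u_{2,\ell}\|_2$, and suppose that $\theta:=\theta_{\ell-1}\le2^{1-\ell}\Delta$. By Lemma A.2, the two activation patterns in layer $\ell$ differ with probability $O(kb\theta)$.

Write $u_{2,\ell-1}=(1-\theta^2/2)u_{1,\ell-1}+\theta'v$, where $v$ is a unit vector orthogonal to $u_{1,\ell-1}$ and $0\le\theta'\le\theta$. Let $\mathcal S$ be the set of neurons of layer $\ell$ that fire on $x_1$. The vector $\widetilde W_\ell v$ is independent of $\mathcal S$, so its restriction to $\mathcal S$ has norm at most $2\sqrt{|\mathcal S|}$ with high probability. Meanwhile $\|\varphi(z_{1,\ell})\|_2\ge b\sqrt{|\mathcal S|}$. If the patterns agree, (4) gives
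$$\theta_\ell\le\theta^2+4\theta/b\le\theta/2 .$$
The failure probabilities sum to $O(kb\Delta)+o(1)<1/4$. Outside these failures, $\theta_{L-1}\le2^{1-L}=m^{-\omega(1)}$, so $|F_1-F_2|=o(1)$ whenever $\|W_L\|\le m^A$. By Lemma C.2(ii), $\nu_1,\nu_2\le1$ with high probability. Errors below $1/2$ would then require $F_1-F_2>1$, which is impossible.

**Part 3.** Take one point with label $1$, and let $L=\lceil b^3k\rceil$. Then $\lambda_*=1$ and $\lambda_L=P/G\asymp b^{-2}$. The variable $X$ in the proof of Lemma C.2(ii) has mean $1$, variance $\gtrsim1/k$ and third central moment at most $O(1/k^2)$. For $x\ge0$, Taylor's theorem gives
$$\sqrt x\le1+\frac{x-1}2-\frac{(x-1)^2}8+\frac{(x-1)^3}{16}.$$
Hence $\mathbb E\sqrt X\le1-\Omega(1/k)$, and $\mathbb E\|h_{1,L-1}\|_2\le e^{-\Omega(b^3)}$. By Markov's inequality, $\|h_{1,L-1}\|_2=m^{-\omega(1)}$ with high probability. The output is then $o(1)$ whenever $\|W_L\|\le m^A$.

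**Part 4.** By part 1, we may assume $n\le m^2$. Since $L+1<L_0$, we have $\Delta_\ell<b^{-4}$ for all $\ell<L$. By Lemma C.2(iii), $\|u_{i,\ell}-u_{1,\ell}\|_2\lesssim b^{-3}$ for all $i$ and $\ell<L$. So, with high probability, $\|z_{i,\ell}-z_{1,\ell}\|_\infty\le1/b$ for $\ell\in\{L-1,L\}$.

By Lemma C.2(i), only $O(k)$ neurons in each of these two layers exceed $b-1/b$ on any data point. The outputs therefore depend on only $O(k)$ columns of $W_L$, that is, on $O(mk)$ entries. For local $W_L$, only a fixed set of $O(k)$ rows contributes, so the outputs are a Lipschitz function of $O(k^2)$ entries. The argument of part 1 gives both claims.

For each fixed $L$, the choice $\Delta=b^{-2^{L+2}}$ gives $L_0=L+2$, and $\lambda_L,\lambda_*\gtrapprox1$ by Lemma C.4. So on these instances the term $\sqrt n$ in Theorem 1.1 is necessary for local methods. ∎
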